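# Oracle-Free Transfer of Density Ratios in Semi-Supervised Cross-Domain Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaptDICE (Chu et al., 2026) mixes a source-domain and a target-domain density ratio. Its main theorem bounds the error of the mixture by the smaller of the two errors, using a weight that depends on the unknown true ratio. We remove this oracle. With exact expectations, as in that theorem, we construct a hybrid whose error is bounded by a *product* of the two errors and is asymptotically negligible relative to their minimum. With only $n$ unlabeled episodes, bounded log-ratios and a known behavior policy, we select among $K$ hybrids on an arbitrary state space with Hellinger error $\tilde O(\sqrt H\,\Delta+\sqrt{H\log K/n})$. Here $H$ is the effective horizon and $\Delta$ is the error of the best hybrid. Both terms are minimax optimal up to a logarithm. Finally, for $H\ge8$, no estimator from episodes attains the original $L^1$ oracle bound uniformly over state spaces, even up to a constant factor.

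## 1 Introduction

Imitation learning trains a controller from demonstrations instead of rewards. When demonstrations are scarce in the domain of interest, cross-domain imitation learning (CDIL) borrows them from a related domain. The learner must then decide how far to trust what it has borrowed.

Chu et al. (2026) study this question in a semi-supervised setting, where the target domain offers few expert trajectories and many unlabeled ones. Their algorithm, AdaptDICE, mixes a transferred density ratio with one trained by DemoDICE (Kim et al., 2022). Their Theorem 1 gives an $O(t^{-1/2})$ rate for the trained ratio under a quadratic growth assumption. It also shows that a suitable weight $\beta(t)$ matches the better of the two ratios.

That weight is defined by comparing the true errors, so it cannot be computed. The implemented rule substitutes the current iterate for the truth and is not covered by this guarantee. The analysis also uses exact gradients on a finite state space.

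Our improvement has three components.

- **Secant hybrid.** In the original setting, we let the weight depend on the state-action pair and determine it by least squares. This replaces the minimum of the errors by their product, with no oracle and no growth condition (Theorem 1).
- **Episode tournament.** From finitely many episodes, we choose the weight, the cross-domain mapping and the stopping time together. The bound does not depend on the number of states or actions (Theorem 2).
- **Matching limits.** We show that both leading terms of this bound are optimal, and that the $L^1$ oracle bound has no analogue of this kind (Theorem 3).

The paper is theoretical and reports no experiments.

## 2 Preliminaries

### 2.1 Cross-Domain Imitation Learning

The target domain is an MDP $(\mathcal S,\mathcal A,P,\mu,\gamma)$ on standard Borel spaces, with $H:=1/(1-\gamma)$. Let $d^{\rm E}$ and $d^{\rm U}$ be the normalized discounted occupancy measures of the expert data and of the union of expert and unlabeled data. The conditional action law $\pi^{\rm U}$ of $d^{\rm U}$ is a Markov policy with occupancy measure $d^{\rm U}$.

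The inner product $\langle\cdot,\cdot\rangle$, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ are taken under $d^{\rm U}$. The Hellinger distance is $\rho(w,w'):=\|\sqrt w-\sqrt{w'}\|$. We write
$$Pv(s,a):=\mathbb E[v(s')\mid s,a],\qquad \pi f(s):=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad \Gamma v:=v-\gamma Pv .$$

The source domain enters through a function $w_{\rm src}^{(t)}$ on $\mathcal S\times\mathcal A$. It is the pre-trained source ratio composed with the mapping learned at iteration $t$. We assume nothing about its accuracy.

### 2.2 Regularized Distribution Matching

Fix $\alpha>0$, and put $\theta:=1/(1+\alpha)$ and $r:=\log(d^{\rm E}/d^{\rm U})$. DemoDICE minimizes $D_{\rm KL}(d\|d^{\rm E})+\alpha D_{\rm KL}(d\|d^{\rm U})$ over occupancy measures through the dual loss
$$L(\nu):=(1-\gamma)\mathbb E_\mu\nu+(1+\alpha)\log Z_\nu,\qquad Z_\nu:=\langle 1,e^{\theta(r-\Gamma\nu)}\rangle .$$
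Let $w_\nu:=e^{\theta(r-\Gamma\nu)}/Z_\nu$. As in Chu et al., $L$ is assumed to have a bounded minimizer $\nu^*$. The optimal density ratio is $w^*:=w_{\nu^*}$. We divide by $Z_\nu$ because $L$ is invariant under adding constants to $\nu$, so the exponential alone determines the ratio only up to scale.

AdaptDICE runs gradient descent on $L$ to obtain $w_{\rm tar}^{(t)}:=w_{\nu^{(t)}}$. For $i\in\{\rm src,tar\}$, let $\Delta_i:=|w_i^{(t)}-w^*|$ and $\bar\Delta_i:=\|\Delta_i\|_1$. Theorem 1 of Chu et al. states that $w=\beta w_{\rm src}^{(t)}+(1-\beta)w_{\rm tar}^{(t)}$ satisfies
$$|w-w^*|\le\beta\Delta_{\rm src}+(1-\beta)\,O(t^{-1/2}),\tag{1}$$
and that the oracle weight $\beta=\mathbf 1\{\bar\Delta_{\rm src}<\bar\Delta_{\rm tar}\}$ gives
$$\|w-w^*\|_1\le\min(\bar\Delta_{\rm src},\bar\Delta_{\rm tar}).\tag{2}$$

## 3 Methodology

### 3.1 Oracle-Free Semi-Supervised CDIL

We assume that the learner knows a number $B\ge1$ such that $w^*$ and $e^{\theta r}$ take values in $[1/B,B]$. Such a number exists in the finite model of Chu et al. All candidate ratios, including $w_{\rm src}^{(t)}$ and $w_{\rm tar}^{(t)}$, are clipped to this interval. Clipping can only reduce their errors.

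We consider two levels of information.

- **Exact expectations.** The learner knows $P,\mu,d^{\rm U}$ and $r$, the quantities that enter the exact gradient of $L$.
- **Unlabeled episodes.** The learner sees $n$ independent episodes $x_0,\dots,x_\tau$ of $\pi^{\rm U}$, where $x_j=(s_j,a_j)$. The stopping index $\tau$ is independent of the path, with $\mathbb P(\tau=k)=(1-\gamma)\gamma^k$. The learner also has estimates $\hat\pi$ of $\pi^{\rm U}$ and $\hat r$ of $r$, with $|\theta\hat r|\le\log B$. These estimates and all candidates are independent of the episodes.

In the second case, define
$$e_\pi(s)^2:=\int\Big(\sqrt{d\hat\pi(\cdot|s)}-\sqrt{d\pi^{\rm U}(\cdot|s)}\Big)^2,\qquad\varepsilon_\pi:=\|e_\pi\|,\qquad\varepsilon_r:=\|\hat r-r\| .$$

### 3.2 Proposed Algorithms

The ratio $w^*$ is determined by two conditions (Lemma 1): it satisfies the flow constraints, and $\log w^*-\theta r$ has the form $\Gamma v$. Both algorithms use these conditions in place of the unknown errors.

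**Secant hybrid.** Given $w_1$ and $w_2$, let $\Lambda:=(w_1-w_2)/\log(w_1/w_2)$, with $\Lambda:=w_1$ where they agree. Compute
$$y:=\theta r-\log w_2-\frac{1-w_2}{\Lambda},\qquad v^+:=\arg\min_v\langle\Lambda,(y-\Gamma v)^2\rangle,\qquad w^+:=1+\Lambda(y-\Gamma v^+).\tag{3}$$
Let $\mathsf S(w_1,w_2)$ be $w^+$ clipped to $[1/B,B]$. Our hybrid is
$$w_{\rm cross}^{(t)}:=\mathsf S\big(\mathsf S(w_{\rm src}^{(t)},w_{\rm tar}^{(t)}),\,w_{\rm tar}^{(t)}\big).$$

Where $w_1\ne w_2$, we can write $w^+=\beta w_1+(1-\beta)w_2$ with a real weight $\beta(s,a)$. Equation (3) chooses this weight so that the arithmetic mixture satisfies the first condition and the geometric mixture $w_1^\beta w_2^{1-\beta}$ satisfies the second.

**Episode tournament.** For an episode, put $\hat Y(f):=\sum_{j\le\tau}\big(f(x_j)-\hat\pi f(s_j)\big)$. For two candidates with average $\bar w:=(w+w')/2$, define
$$\hat\xi(w,w'):=\big(\bar w(x_\tau)-1-\hat Y(\bar w)\big)\log\frac{w}{w'}(x_\tau)+\hat Y(w-w')\,\big(\tfrac12\log(ww')-\theta\hat r\big)(x_\tau).\tag{4}$$
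Given a set $\mathcal W$ of $K\ge2$ candidates and $\delta\in(0,1)$, proceed as follows.

1. Let $M$ be the least odd integer with $M\ge4\log(K/\delta)$. Form $M$ disjoint blocks of $\lfloor n/M\rfloor$ episodes.
2. Let $\hat T(w,w')$ be the median of the block averages of $\hat\xi(w,w')$.
3. Return $\hat w\in\arg\min_{w\in\mathcal W}\max_{w'\in\mathcal W}\hat T(w,w')$.

The tournament uses no transition model and no class of value functions.

### 3.3 Convergence Analysis

We first treat exact expectations. The proof is in Appendix B.

**Theorem 1** [Product Bound for the Cross-Domain Density Ratio].

*(a) On arbitrary spaces, all $w_1,w_2$ with values in $[1/B,B]$ satisfy*
$$\|\mathsf S(w_1,w_2)-w^*\|\le B^2\,\|(w_1-w^*)(w_2-w^*)\| .$$
*Consequently, $\|w_{\rm cross}^{(t)}-w^*\|\le B^4\|\Delta_{\rm tar}\|_\infty\|\Delta_{\rm src}\Delta_{\rm tar}\|$.*

*(b) Let the spaces be finite, with $p:=\min d^{\rm U}>0$. Let the step size satisfy $\eta\le1/L_f$, where $L_f=(1+\gamma)^2/(1+\alpha)$. Then*
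$$\bar\Delta_{\rm tar}\le R_t:=\frac{\|\nu^{(0)}-\nu^*\|_{\ell_2}}{\sqrt{(1+\alpha)\eta t}},$$
$$\|w_{\rm cross}^{(t)}-w^*\|_\infty\le\frac{B^4}{p^3}\,\bar\Delta_{\rm src}\bar\Delta_{\rm tar}^2\le\frac{B^5R_t}{p^3}\,\min(\bar\Delta_{\rm src},\bar\Delta_{\rm tar}).$$

**Remark.** Part (b) improves the pointwise bound (1) to $O(\bar\Delta_{\rm src}/t)$. It also replaces the constant $1$ in (2) by a factor $O(t^{-1/2})$, uniformly over source ratios. For large $t$, the computable hybrid therefore beats the oracle. Part (a) involves neither the horizon nor the size of the spaces. It gives exact recovery whenever one of the two inputs is correct at each pair, even if which one varies between pairs. The price is two least-squares solves, and we make no claim about running time relative to other solvers.

Next we treat sampled data. The proof is in Appendix C.

**Theorem 2** [Oracle Inequality from Episodes]. *Let $n\ge M$ and*
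$$\varepsilon:=256B^{3/2}\Big(\log(3n)\sqrt{\frac{H\log(K/\delta)}n}+H\varepsilon_\pi+\sqrt H\,\varepsilon_r\Big).$$
*With probability at least $1-\delta$,*
$$\rho(\hat w,w^*)\le9B\sqrt H\,\min_{w\in\mathcal W}\rho(w,w^*)+2\varepsilon .$$

To apply this to AdaptDICE, take finite sets $\mathcal W_{\rm src}$ of mapped source ratios and $\mathcal W_{\rm tar}$ of target iterates, trained in any way. Let $\mathcal W$ list all their mixtures with $\beta\in\{0,1/n,\dots,1\}$, so that $K=(n+1)|\mathcal W_{\rm src}||\mathcal W_{\rm tar}|$.

**Corollary 1.** *For this $\mathcal W$, with probability at least $1-\delta$,*
$$\rho(\hat w,w^*)\le9B\sqrt H\min_{\beta\in[0,1],\,w_1\in\mathcal W_{\rm src},\,w_2\in\mathcal W_{\rm tar}}\rho\big(\beta w_1+(1-\beta)w_2,\,w^*\big)+3\varepsilon .$$
*On the same event, every source and target candidate satisfies*
$$\|\hat w-w^*\|_1\le18B^{3/2}\sqrt{H\min(\bar\Delta_{\rm src},\bar\Delta_{\rm tar})}+6\sqrt B\,\varepsilon.\tag{5}$$

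*Proof.* We have $\rho(w,w')^2\le\|w-w'\|_1\le2\sqrt B\rho(w,w')$. Rounding $\beta$ to the grid therefore moves a mixture by at most $\sqrt{B/n}$ in $\rho$, and $9B^{3/2}\sqrt{H/n}\le\varepsilon$. Taking $\beta\in\{0,1\}$ gives (5). ∎

### 3.4 Limits on Any Choice of Weighting Factor

Compared with (2), these bounds contain a factor $\sqrt H$, and (5) contains a square root. Neither can be removed in general. In the next theorem, an estimator receives $r,\mu,d^{\rm U},\pi^{\rm U},\mathcal W$ and $n$ episodes. It may output any nonnegative function $\hat w$. The proof is in Appendix D.

**Theorem 3** [Lower Bounds]. *Let $\alpha>0$ and $H\ge3$. There is $\epsilon_\alpha>0$, depending only on $\alpha$, with the following property. For every $n$ and every estimator, each event below has probability at least $1/3$ on some finite instance with $B=4$.*

*(a) For any given $0<\Delta\le\epsilon_\alpha/H$: $K=2$, some candidate has $\rho(w,w^*)\le\Delta$, and $\rho(\hat w,w^*)\ge\sqrt H\Delta/48$.*

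*(b) For any given integer $m\ge0$: $K=2$, and*
$$\min_{w\in\mathcal W}\|w-w^*\|_1\le\frac{4\epsilon_\alpha}{H}(H-1)^{-2m},\qquad\|\hat w-w^*\|_1\ge\frac{\epsilon_\alpha}{3H}(6H)^{-m}.$$

*(c) For any given integer $32\le k\le n/H^2$: $K=2^k$, $w^*\in\mathcal W$, and $\rho(\hat w,w^*)\ge\frac{\epsilon_\alpha}{300}\sqrt{Hk/n}$.*

*(d) If the episodes are replaced by independent transitions from $d^{\rm U}\otimes P$, or if $d^{\rm U}$ and $\pi^{\rm U}$ are withheld: $K=2$, $w^*\in\mathcal W$, and $\rho(\hat w,w^*)\ge c(\alpha,\gamma)>0$.*

**Remark.** For fixed $\alpha$ and $B$, parts (a) and (c) match the two leading terms of Theorem 2 up to $\log n$. Part (d) shows that neither the episodes nor the information about the behavior policy can simply be dropped.

For part (b), suppose that an estimator guarantees
$$\|\hat w-w^*\|_1\le C\min(\bar\Delta_{\rm src},\bar\Delta_{\rm tar})^\kappa+o(1)\qquad(n\to\infty)$$
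with probability greater than $2/3$, uniformly over finite instances with the given $\alpha,\gamma$ and $B=4$. Letting $n\to\infty$ and then $m\to\infty$ forces
$$\kappa\le\frac{\log(6H)}{2\log(H-1)} .$$
This is below $1$ for $H\ge8$, so (2) is unattainable with any constant $C$. It is below $0.7$ at $\gamma=0.99$, the value used in the experiments of Chu et al. It tends to $1/2$ as $\gamma\to1$, so the exponent in (5) is the largest one valid for all discount factors. The hard instances have $O(n^2+m)$ states and unknown $P$, so there is no conflict with Theorem 1.

## 4 Related Work

**Distribution Matching and Its Optimization.** The closest work is Chu et al. (2026), whose objective and source-target mixture we retain. Pham et al. (2026) derive a DICE objective for cross-domain reinforcement learning. Pacchiano et al. (2021) analyze gradient methods for the same log-sum-exp dual. Secant and Newton linearizations are classical, and Barnfield et al. (2026) give a recent Newton method for an entropic problem. Theorem 1 applies the secant idea coordinatewise across the two domains. Its product form resembles the remainder of doubly robust estimators.

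**Estimating and Selecting Density Ratios.** Zhan et al. (2022) estimate a regularized optimal ratio at rate $n^{-1/4}$ in $L^2$, given classes containing both the ratio and its value function. They need only independent transitions and no lower bound on the ratio. Under our different assumptions, the rate is $n^{-1/2}$ up to a logarithm, and misspecification enters linearly.

For a *known* target policy, van der Laan and Kallus (2026) estimate the occupancy ratio without a critic class. Van der Laan, Syrgkanis and Kallus (2026) select among such ratios by a tournament with pairwise log-ratio critics and a Hellinger penalty. The first term of (4) uses the same critic. Their moment equation contains the target policy, which is unknown here, so we must test optimality as well as flow balance.

**Statistical Tools.** Minimizing the worst value of an antisymmetric test follows the $\rho$-estimators of Baraud, Birgé and Sart (2017). Median-of-means versions are due to Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). Lemma 2(b) is the policy gradient identity (Williams, 1992; Sutton et al., 2000). Amortila et al. (2023) study optimal approximation factors for value estimation. Our lower bounds hide a random partition among many states, as do those of Foster et al. (2022).

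## 5 Conclusion

With exact expectations, a computable hybrid eventually beats the oracle weight of AdaptDICE. With episodes, the optimal price of adaptation is a factor $\sqrt H$ in Hellinger distance, while no constant factor is possible in $L^1$ for $H\ge8$.

Our upper bounds need a known two-sided bound $B$, which can be large when the expert avoids much of the data. Theorem 2 needs episodes from a single Markov policy, and pooled trajectories of several policies need not have this form. We have not determined the optimal dependence on $B$, $\varepsilon_\pi$ and $\varepsilon_r$, or the exact $L^1$ exponent at a fixed discount factor.

# Appendices

## A Supporting Lemmas

Write $\pi=\pi^{\rm U}$. Let $\mathcal R$ be the set of all $\Gamma v$ with $v$ a square-integrable function of the state.

**Lemma 1** (Optimality Conditions).

*(a) $\|\gamma Pv\|\le\sqrt\gamma\|v\|$. The subspace $\mathcal R$ is closed and contains the constants.*

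*(b) Among functions bounded away from $0$ and $\infty$, $w^*$ is the unique solution of*
$$w-1\perp\mathcal R,\qquad\log w-\theta r\in\mathcal R.\tag{6}$$
*On finite spaces, the existence of a solution implies that $L$ has a minimizer.*

*Proof.* Every occupancy measure $d$ satisfies the flow identity $\mathbb E_d\Gamma v=(1-\gamma)\mathbb E_\mu v$. Applying it to $v^2$ gives $\gamma\langle1,P(v^2)\rangle\le\|v\|^2$, and Jensen's inequality gives the norm bound. Hence $\|\Gamma v\|\ge(1-\sqrt\gamma)\|v\|$, so $\mathcal R$ is closed. Also $\Gamma1=1-\gamma$.

By the flow identity, the derivative of $L$ at $\nu$ in a bounded direction $v$ is $\langle1-w_\nu,\Gamma v\rangle$. It vanishes at $\nu^*$. Bounded functions are dense, so $w^*-1\perp\mathcal R$. The second condition follows from the definition of $w_\nu$.

Two solutions satisfy $\langle w-w',\log w-\log w'\rangle=0$, so they coincide. Finally, if $w$ solves (6) with $\log w=\theta(r-\Gamma\nu)$, then $Z_\nu=\langle1,w\rangle=1$. Thus $w=w_\nu$, and $\nu$ is a stationary point of the convex function $L$. ∎

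By the flow identity, every bounded occupancy ratio satisfies the first condition in (6).

For $g\in L^2$, define the action-value and advantage functions of the behavior policy:
$$Q_g:=\sum_{k\ge0}(\gamma P\pi)^kg,\qquad\mathsf Dg:=Q_g-\pi Q_g .$$
Lemma 1(a) gives $\|Q_g\|\le\|g\|/(1-\sqrt\gamma)\le2H\|g\|$. Let $Y$ denote $\hat Y$ with $\hat\pi=\pi$.

**Lemma 2** (Episode Identities).

*(a) $g-\mathsf Dg\in\mathcal R$ for all $g$, and $\ker\mathsf D=\mathcal R$.*

*(b) $\mathbb E[Y(f)g(x_\tau)]=\langle f,\mathsf Dg\rangle$.*

*(c) $\mathbb E[Y(f)^2]\le H\|f\|^2$, and $|\langle f,\mathsf Dg\rangle|\le\sqrt H\|f\|\|g\|$.*

*(d) If $0\le f\le B$, then $\mathbb E\exp\big(|Y(f)|/(B\sqrt H)\big)\le3$.*

*Proof.* (a) The identity $Q_g=g+\gamma P\pi Q_g$ gives $g-\mathsf Dg=\Gamma(\pi Q_g)$. Telescoping gives $Q_{\Gamma v}=v$, so $\mathsf D\Gamma v=0$.

(b) Summing over the values of $\tau$ and using the Markov property,
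$$\mathbb E\Big[\sum_{j\le\tau}f(x_j)\,g(x_\tau)\Big]=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E[f(x_j)Q_g(x_j)]=\langle f,Q_g\rangle.\tag{7}$$
Apply this to $f-\pi f$, and note that $\langle f-\pi f,Q_g\rangle=\langle f,\mathsf Dg\rangle$.

(c) The summands of $Y(f)$ are martingale differences and $\tau$ is independent of them. Hence $\mathbb E[Y(f)^2]=H\|f-\pi f\|^2\le H\|f\|^2$. The second claim follows from (b) and Cauchy–Schwarz, since $x_\tau\sim d^{\rm U}$.

(d) Apply Hoeffding's lemma to each summand. With $c=1/(8H)$,
$$\mathbb Ee^{\pm Y(f)/(B\sqrt H)}\le\mathbb Ee^{c(\tau+1)}=\frac{1-\gamma}{e^{-c}-\gamma}\le\frac{1-\gamma}{1-\gamma-c}=\frac87 .$$
Adding the bounds for the two signs proves the claim. ∎

## B Convergence of the Secant Hybrid

*Proof of Theorem 1(a).* The minimizer in (3) exists because $\mathcal R$ is closed and $1/B\le\Lambda\le B$. Its normal equations say that $w^+-1\perp\mathcal R$.

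Let $\operatorname{ch}(u):=\log w_2+(u-w_2)/\Lambda$. This is the pointwise chord of the logarithm through $w_1$ and $w_2$. By (3), $\operatorname{ch}(w^+)=\theta r-\Gamma v^+$. Together with (6), this shows that $e:=w^+-w^*$ is orthogonal to
$$\operatorname{ch}(w^+)-\log w^*=\frac e\Lambda-E\in\mathcal R,\qquad\text{where }E:=\log w^*-\operatorname{ch}(w^*).$$
Therefore $\|e/\sqrt\Lambda\|^2=\langle e,E\rangle$, and Cauchy–Schwarz gives $\|e/\sqrt\Lambda\|\le\|\sqrt\Lambda E\|$.

The identity $\frac{\log a-\log b}{a-b}=\int_0^\infty\frac{dz}{(a+z)(b+z)}$ yields
$$E=-(w^*-w_1)(w^*-w_2)\int_0^\infty\frac{dz}{(w^*+z)(w_1+z)(w_2+z)} .$$
The integral is at most $1/(w^*\Lambda)$. Hence
$$\|e\|\le\sqrt B\,\Big\|\frac{(w_1-w^*)(w_2-w^*)}{w^*\sqrt\Lambda}\Big\|\le B^2\|(w_1-w^*)(w_2-w^*)\| .$$
Clipping does not increase the error. Applying the bound twice proves the claim for $w_{\rm cross}^{(t)}$. ∎

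*Proof of Theorem 1(b).* The loss $L$ is convex and $L_f$-smooth (Chu et al., 2026, Lemma 1). For such a function, gradient descent with $\eta\le1/L_f$ satisfies
$$L(\nu^{(t)})-L(\nu^*)\le\frac{\|\nu^{(0)}-\nu^*\|_{\ell_2}^2}{2\eta t}$$
(Beck and Teboulle, 2009, Theorem 3.1). Since $\langle w^*,\Gamma v\rangle=(1-\gamma)\mathbb E_\mu v$,
$$(1+\alpha)\langle w^*,\log(w^*/w_\nu)\rangle=\langle w^*,\Gamma(\nu-\nu^*)\rangle+(1+\alpha)\log\frac{Z_\nu}{Z_{\nu^*}}=L(\nu)-L(\nu^*).$$
Pinsker's inequality now gives $\bar\Delta_{\rm tar}\le R_t$.

Every $f$ satisfies $\|f\|_\infty\le p^{-1/2}\|f\|\le p^{-1}\|f\|_1$. By part (a),
$$\|w_{\rm cross}^{(t)}-w^*\|_\infty\le p^{-1/2}B^4\|\Delta_{\rm tar}\|_\infty^2\|\Delta_{\rm src}\|\le B^4p^{-3}\bar\Delta_{\rm tar}^2\bar\Delta_{\rm src}.$$
Both errors are at most $B$, so their product is at most $B$ times their minimum. ∎

## C Analysis of the Episode Tournament

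Fix $w,w'\in\mathcal W$ and abbreviate
$$u:=w-w',\qquad\ell:=\log(w/w'),\qquad g:=\tfrac12\log(ww')-\theta r,\qquad\rho:=\rho(w,w').$$
Let $\hat g$ be $g$ with $\hat r$ in place of $r$. The range assumption gives
$$\|u\|,\ \|\ell\|\le2\sqrt B\rho,\qquad|\ell|,\ |g|,\ |\hat g|\le2\log B\le2\sqrt B.\tag{8}$$
The scalar inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives $\langle u,\ell\rangle\ge4\rho^2$. Let $\xi$ be the statistic (4) computed with the true $\pi$ and $r$.

**Lemma 3** (Properties of the Pairwise Statistic).

*(a) $\mathbb E\xi\le12B\sqrt H\,\rho(w,w^*)\,\rho-2\rho^2$.*

*(b) $(\mathbb E\xi^2)^{1/2}\le8B^{3/2}\sqrt H\log(3n)\,(\rho+n^{-1/2})$.*

*(c) $\mathbb E|\hat\xi-\xi|\le16B^{3/2}(H\varepsilon_\pi+\sqrt H\varepsilon_r)(\rho+\varepsilon_\pi)$.*

*Proof.* (a) By Lemma 2(b) and $\langle1,\mathsf D\ell\rangle=0$,
$$\mathbb E\xi=\langle\bar w-1,\ell-\mathsf D\ell\rangle+\langle u,\mathsf Dg\rangle .$$
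By (6) and Lemma 2(a), we may replace $1$ by $w^*$ in the first term and $\theta r$ by $\log w^*$ in the second. Substitute $\bar w=w-u/2$ and $\frac12\log(ww')=\log w-\ell/2$. The two terms $\pm\frac12\langle u,\mathsf D\ell\rangle$ cancel, leaving
$$\mathbb E\xi=\langle w-w^*,\ell-\mathsf D\ell\rangle+\langle u,\mathsf D\log(w/w^*)\rangle-\tfrac12\langle u,\ell\rangle .$$
The norm bounds in (8) also hold for the pair $(w,w^*)$. By Lemma 2(c), the first two terms therefore sum to at most $(1+2\sqrt H)\,4B\rho(w,w^*)\rho$. This proves (a).

(b) By (8) and Lemma 2(c), the terms $((\bar w-1)\ell)(x_\tau)$ and $Y(u)g(x_\tau)$ have $L^2$ norms at most $2B^{3/2}\rho$ and $4B\sqrt H\rho$.

For the remaining term, put $U:=|Y(\bar w)|/(B\sqrt H)$ and $\iota:=\log(3n)$. Since $z_+^2\le e^z$, Lemma 2(d) gives $\mathbb E(U-\iota)_+^2\le1/n$. Using $U\le\iota+(U-\iota)_+$ and (8), the $L^2$ norm of $Y(\bar w)\ell(x_\tau)$ is at most $2B^{3/2}\sqrt H(\iota\rho+n^{-1/2})$. Add the three bounds.

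(c) Expanding $d\hat\pi-d\pi$ in square roots and applying Cauchy–Schwarz gives both
$$|\hat\pi f-\pi f|\le2e_\pi\|f\|_\infty\quad\text{and}\quad|\hat\pi f-\pi f|\le2e_\pi\sqrt{\pi(f^2)}+e_\pi^2\|f\|_\infty .$$
Decompose
$$\hat\xi-\xi=-(\hat Y-Y)(\bar w)\,\ell(x_\tau)+(\hat Y-Y)(u)\,\hat g(x_\tau)+\theta\,Y(u)\,(r-\hat r)(x_\tau).$$
We bound the expected absolute value of each term.

- By (7), the first contributes at most $2B\langle e_\pi,Q_{|\ell|}\rangle\le8B^{3/2}H\varepsilon_\pi\rho$.
- The second contributes at most $2\sqrt B\,H(4\sqrt B\,\varepsilon_\pi\rho+B\varepsilon_\pi^2)$.
- By Lemma 2(c), the third contributes at most $2\sqrt{BH}\,\rho\,\varepsilon_r$.

Their sum is at most the stated bound. ∎

*Proof of Theorem 2.* Let $w_0$ be a best candidate, with error $\rho_0:=\rho(w_0,w^*)$. Put $\rho_w:=\rho(w_0,w)$ and fix $w\in\mathcal W$.

Each block contains at least $n/(2M)$ episodes. Apply Chebyshev's inequality to the block average of $\xi(w_0,w)$, and Markov's inequality to that of $|\hat\xi-\xi|$. With probability at least $7/8$, the block average of $\hat\xi(w_0,w)$ exceeds $\mathbb E\xi$ by at most
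$$4\sqrt{2M/n}\,(\mathbb E\xi^2)^{1/2}+16\,\mathbb E|\hat\xi-\xi|\le\varepsilon(\rho_w+\varepsilon).$$
Here we used Lemma 3, $M\le7\log(K/\delta)$, and $\max(n^{-1/2},\varepsilon_\pi)\le\varepsilon$.

By Hoeffding's inequality, the median violates this bound with probability at most $e^{-2M(3/8)^2}\le\delta/K$. Put $A:=12B\sqrt H\rho_0+\varepsilon$. With probability at least $1-\delta$, all $w\in\mathcal W$ therefore satisfy
$$\hat T(w_0,w)\le A\rho_w-2\rho_w^2+\varepsilon^2\le A^2/8+\varepsilon^2 .$$

The statistic (4) is antisymmetric and $M$ is odd, so $\hat T$ is antisymmetric. By the definition of $\hat w$,
$$2\rho_{\hat w}^2-A\rho_{\hat w}-\varepsilon^2\le\hat T(\hat w,w_0)\le\max_w\hat T(w_0,w)\le A^2/8+\varepsilon^2 .$$
Thus $(\rho_{\hat w}-A/4)^2\le A^2/8+\varepsilon^2$, which gives $\rho_{\hat w}\le0.61A+\varepsilon$. The triangle inequality $\rho(\hat w,w^*)\le\rho_0+\rho_{\hat w}$ completes the proof. ∎

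## D Proofs of the Lower Bounds

### D.1 Two Reductions

We first show that $\theta r$ may be replaced by any small function. Put
$$\chi(\zeta):=\tfrac12\big[(1+\zeta)^\theta+(1-\zeta)^\theta\big],\qquad c_\alpha:=-\tfrac12\log\chi(1/2),\qquad\epsilon_\alpha:=c_\alpha/12 .$$
Concavity and the AM–GM inequality give $\sqrt3/2\le\chi(1/2)<1$. Hence $0<\epsilon_\alpha<0.01$.

**Lemma 4** (Realizing a Pseudo Reward). *Take a finite MDP, a behavior policy, and a function $f$ with $|f|\le c_\alpha$. Suppose that $w$ takes values in $[1/2,2]$ and solves (6) with $f$ in place of $\theta r$. Append to each action a sign $e$ that does not affect the dynamics and is uniform under the behavior policy.*

*Then there is an expert policy for which $w^*=wF$ and $B=4$ is admissible, where $F$ and $r$ depend only on $f$ and $\alpha$. Multiplication by $F$ preserves $L^1$ and Hellinger distances, also when restricted to any set of states.*

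*Proof.* Choose $\zeta(s,a)\in[0,1/2]$ with $\log\chi(\zeta)=f-c_\alpha$. Let the expert play $(a,e)$ with probability $\pi(a|s)(1+e\zeta)/2$. Then $r=\log(1+e\zeta)$.

Set $F:=(1+e\zeta)^\theta/\chi(\zeta)\in[1/2,2]$. Its average over $e$ is $1$. This gives the claim about distances, and also $wF-1\perp\mathcal R$. Finally, $\log(wF)-\theta r=\log w-f+c_\alpha\in\mathcal R$, so Lemma 1 applies. ∎

The appended signs carry no information. It therefore suffices to construct instances with a common $f$, and then multiply all candidates by $F$.

The second reduction is a two-point argument. We use hidden states $(j,b)\in[N]\times\{\pm1\}$, with $N=3n^2$, and signs $\omega\in\{\pm1\}^N$.

**Lemma 5** (Two Families). *Consider two families of instances indexed by $\omega$, with the same side information. Suppose that:*

- *each observation involves at most one index $j$, drawn uniformly;*
- *for uniform $\omega$, the data have the same law in both families on the event that no index repeats;*
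- *on a fixed set of states, $d^{\rm U}$ is common to all instances, and $w^*$ equals $w_1$ in the first family and $1$ in the second.*

*Then on some instance, with probability at least $1/3$, the error of the estimator is at least half the distance between $w_1$ and $1$ restricted to that set. This holds for both distances.*

*Proof.* An index repeats with probability at most $1/3$, so the two averaged data laws are within total variation distance $1/3$. Choosing whichever of $w_1$ and $1$ is closer to $\hat w$ on the set defines a test. Its two error probabilities sum to at least $2/3$. ∎

Below, the actions are $\sigma=\pm1$, and the behavior policy is uniform unless stated otherwise. A policy has *tilt* $q$ at a state if it plays $\sigma$ with probability $(1+\sigma q)/2$. Unspecified tilts are zero. The *gap* of $g$ at $s$ is $\frac12[Q_g(s,1)-Q_g(s,-1)]$. By Lemma 2(a), an occupancy ratio $w$ solves (6) exactly when $\log w$ and $f$ have the same gaps.

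Put $h:=\gamma H=H-1\ge2$ and $\phi:=\operatorname{artanh}$. We use $x\le\phi(x)\le1.01x$ on $[0,0.1]$.

### D.2 Proof of Theorem 3(a) and (b)

**The instances.** Fix $m\ge0$ and $0<\epsilon\le\epsilon_\alpha$. The initial states are $z_0,\dots,z_m$ and $z'$, with
$$\mu(z_i)=p_i:=p_0h^{-2i},\qquad\mu(z')=p_m/2 .$$
Normalization gives $p_0\ge2/3$. The other states are absorbing: $y_i^{\pm}$ for $1\le i\le m$, the hidden states, and a sink. Action $\sigma$ at $z_i$ leads

- to $y_i^\sigma$ with probability $1/4$, if $i\ge1$;
- to $y_{i+1}^{-\sigma}$ with probability $1/(4h)$, if $i<m$;
- to a hidden state with probability $1/2$, if $i=m$;
- to the sink otherwise.

From $z'$, the next state is always hidden. On entering a hidden state, $j$ is uniform. In instance $\mathsf I$, the sign $b$ is uniform as well. In instance $\mathsf{II}_\omega$, it is $b=\omega_j\sigma$. All these instances have the same $d^{\rm U}$.

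**The candidates.** Starting from $q_0:=\epsilon(6H)^{-m}$ and $\psi_0:=0$, define
$$\psi_{i+1}:=\tanh\big(4\phi(q_i)+h\phi(\psi_i)\big),\qquad q_{i+1}:=hq_i+H\psi_{i+1}\qquad(i<m).$$
We have $0\le h\psi_i\le q_i$, so convexity gives $h\phi(\psi_i)\le\phi(q_i)$. Subadditivity of $\tanh$ then gives $\psi_{i+1}\le5q_i$, and hence $q_{i+1}\le6Hq_i$. By induction, $q_i\le\epsilon$ for all $i\le m$. Set
$$g_m:=\phi(q_m)+\tfrac h4\phi(\psi_m),\qquad\psi':=\tanh(2g_m/h),\qquad q':=\tanh\big(\phi(2\psi')+2g_m\big).$$
Then $g_m\le1.3\epsilon$, $\psi'\le2.6\epsilon/h\le4\epsilon/H$, and $q'\le6\epsilon$.

Let $w_1$ be the occupancy ratio in $\mathsf I$ of the policy with tilts $q_i$ at $z_i$ and $q'$ at $z'$. It equals $1$ on the hidden states and the sink. On $y_i^b$ it equals
$$\frac{(1+bq_i)+h(1-bq_{i-1})}{1+h}=1+b\psi_i .$$
Take $\mathcal W:=\{w_1,1\}$ and $f:=\log w_1$, so that $|f|\le12\epsilon\le c_\alpha$.

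**The optimal ratios.** In $\mathsf I$, the function $w_1$ solves (6), so $w^*=w_1$.

In every instance, the gap of $f$ at $z_i$ with $i<m$ is
$$\phi(q_i)+\tfrac h4\phi(\psi_i)-\tfrac14\phi(\psi_{i+1})=0 .$$
The gap is $g_m$ at $z_m$, is $\phi(q')$ at $z'$, and is $0$ at absorbing states.

In $\mathsf{II}_\omega$, let $w_\omega$ be the occupancy ratio of the policy whose only nonzero tilt is $2\psi'$ at $z'$. It equals $1+2\sigma\psi'$ at $(z',\sigma)$, equals $1+\omega_jb\psi'$ at $(j,b)$, and equals $1$ elsewhere. The gap of $\log w_\omega$ is $\frac h2\phi(\psi')=g_m$ at $z_m$. It is $\phi(2\psi')+h\phi(\psi')=\phi(q')$ at $z'$, and $0$ elsewhere. Hence $w^*=w_\omega$.

The state $z'$ has $d^{\rm U}$-mass $(1-\gamma)p_m/2$, and the hidden states have total mass $\gamma p_m$. Therefore
$$\|w_\omega-1\|_1=p_m\psi'\le\frac{4\epsilon}Hh^{-2m},\qquad\rho(w_\omega,1)\le\|w_\omega-1\|\le\sqrt2\,\psi'\le\frac{6\epsilon}H .$$

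**Separation.** If no index repeats and $\omega$ is uniform, the observed signs $\omega_j\sigma$ are independent and uniform, as in $\mathsf I$. Thus Lemma 5 applies with the set $\{z_0\}$.

On this set, the $L^1$ distance between $w_1$ and $1$ is $p_0q_0/H\ge2q_0/(3H)$. Taking $\epsilon=\epsilon_\alpha$ proves (b).

Since $|\sqrt{1\pm q_0}-1|\ge q_0/3$, the Hellinger distance on this set is at least $\sqrt{p_0/H}\,q_0/3\ge q_0/(4\sqrt H)$. Taking $m=0$ and $\epsilon=H\Delta/6$ proves (a). ∎

### D.3 Proof of Theorem 3(c)

Let $\epsilon:=\epsilon_\alpha$ and $\lambda:=\sqrt{k/n}/10$, so that $h\lambda\le1$. The initial state is uniform on $z_1,\dots,z_k$. For $\omega\in\{\pm1\}^k$, action $\sigma$ at $z_i$ leads to the absorbing state $y_i^b$ with probability $(1+b\sigma\omega_i\lambda)/2$. Set $f=b\epsilon$ on $y_i^b$ and $f=0$ elsewhere. Neither $f$ nor $d^{\rm U}$ depends on $\omega$.

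Let $w_\omega$ be the occupancy ratio of the policy with tilts $\omega_iq$. It equals $1+b\lambda q$ on $y_i^b$. The gaps of $\log w_\omega$ and $f$ agree when
$$\phi(q)+h\lambda\phi(\lambda q)=h\lambda\epsilon.\tag{9}$$
The left side is increasing and lies between $\phi(q)$ and $2\phi(q)$. So (9) has a solution with $h\lambda\epsilon/3\le q\le\epsilon$. For this $q$ we have $w^*=w_\omega$. Take $\mathcal W:=\{w_\omega\}_\omega$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{k/8}$ sign vectors at pairwise Hamming distance at least $k/8$. Each $z_i$ has mass $1/(kH)$, and $\sqrt{1+q}-\sqrt{1-q}\ge q$. The corresponding ratios are therefore at Hellinger distance at least $q/\sqrt{8H}$.

The KL divergence between any two episode laws is at most $2\lambda\phi(\lambda)\le3\lambda^2$. By Fano's inequality, on some instance the error is at least
$$\frac q{2\sqrt{8H}}\ge\frac\epsilon{300}\sqrt{Hk/n}$$
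with probability at least $1-\frac{3n\lambda^2+\log2}{(k/8)\log2}\ge\frac13$. ∎

### D.4 Proof of Theorem 3(d)

Let $\epsilon:=\epsilon_\alpha$. In both constructions, $y^+$ and $y^-$ are the only absorbing states, and $\mathcal W=\{w_1,1\}$.

**Independent transitions.** From a single initial state $z$, action $\sigma$ leads to $(j,b)$ with $j$ uniform. The sign $b$ is uniform in the first family and equals $\omega_j\sigma$ in the second. In both families, $(j,b)$ leads to $y^{\omega_jb}$. Set
$$f(z,\sigma)=\log(1+\sigma\epsilon),\qquad f(y^c)=-\frac{\log(1+c\epsilon)}{\gamma h},$$
and $f=0$ on the hidden states.

In the first family, the gap of $f$ at $z$ is $\phi(\epsilon)$. So $w^*=w_1$, where $w_1$ equals $1+\sigma\epsilon$ at $(z,\sigma)$ and $1$ elsewhere. In the second family all gaps of $f$ vanish, so $w^*=1$.

A transition involves at most one hidden state. If no index repeats, averaging over $\omega$ gives the same data law in both families. Lemma 5 applies with the set $\{z\}$.

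**Withheld behavior policy.** The initial state is a uniform hidden state. Set $f(y^c)=c\epsilon$, $f=0$ elsewhere, and $\lambda:=1/h$.

In the first family, actions are uniform and $\sigma$ leads to $y^c$ with probability $(1+c\sigma\lambda)/2$. As in (9), the optimal ratio $w_1$ equals $1+c\lambda q$ on $y^c$, with $q\ge\epsilon/3$.

In the second family, $(j,b)$ leads to $y^c$ with $c=\omega_jb$ under both actions. The behavior policy plays $\sigma$ there with probability $(1+c\sigma\lambda)/2$. All gaps of $f$ vanish, so $w^*=1$.

If no index repeats, averaging over $\omega$ again gives the same data law. Lemma 5 applies with the set $\{y^+,y^-\}$.

In both constructions, the separation is positive and depends only on $\alpha$ and $\gamma$. ∎
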